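# The Norm Cost of Unlearning in Deep Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized model can unlearn by moving to the minimum-norm interpolator of the retained data. Block, Mokhtari, and Shakkottai approach this target through updates that lower the norm while preserving the retained predictions to first order. For linear models this is exact. We determine what such updates can achieve in fully connected ReLU networks of depth $L\ge3$. Let $\theta^*$ be the original minimum-norm model and $\theta_r^*$ the retrained one. In the worst case, moving the forget set predictions a fraction $u$ of the way to their retrained values, while keeping the retain set fitted, requires a peak squared norm of exactly
$$\max_{0\le s\le u}\Big[(1-s)^{2/L}\|\theta^*\|^2+s^{2/L}\|\theta_r^*\|^2\Big].$$
The lower bound holds at every such depth, for every ratio of the two norms, and at all sufficiently large widths. It tolerates discrete steps and small retain errors. Below the peak of this curve, the weights can keep arbitrarily many bits about the deleted data. A single deleted sample can force the squared norm to grow by a factor arbitrarily close to $2^{1-2/L}$, and in wide networks this factor always suffices.

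## 1 Introduction

A deletion request asks the owner of a trained model to remove the effect of particular samples. *Machine unlearning* [CY15] tries to do so without training again. The training set splits as $\mathcal D=\mathcal D_r\sqcup\mathcal D_f$ into a retain set and a forget set, and the updated model should resemble one trained on $\mathcal D_r$ alone.

In the *overparameterized* regime the original model already fits $\mathcal D_r$, so the loss does not identify the target. Block, Mokhtari, and Shakkottai [BMS25] take the target to be the least complex interpolator of $\mathcal D_r$. They search for it along directions orthogonal to the model gradients on $\mathcal D_r$. Their guarantees cover linear models, linear networks, and the width of two-layer perceptrons. Their algorithm, MinNorm-OG, applies the same idea to deep networks with the parameter norm as the complexity measure. They leave its analysis for deep networks open.

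The linear case suggests that forgetting and simplification go together. There, the segment from $\theta^*$ to $\theta_r^*$ preserves every retained prediction and steadily lowers the norm. We show that a deep ReLU network may have to become more complex before it can forget, and we determine by how much.

**Theoretical Contributions.** The answer is given by the function
$$F(s)=(1-s)^{2/L}\|\theta^*\|^2+s^{2/L}\|\theta_r^*\|^2,\qquad s\in[0,1].\tag{1}$$
This is the cost of holding both networks side by side and fading from one to the other, which a wide network can always do (Theorem 3.1). Our main result is that no cheaper route exists in general. On one dataset, the running maximum of $F$ is necessary at all levels of forgetting simultaneously, up to an arbitrarily small error (Theorem 4.1). For example, let $L=20$ and let the two norms be nearly equal. Then completing one percent of the required change in the forget set predictions costs about $63\%$ more squared norm.

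Until the norm approaches the peak of $F$, a fixed rule can read from the weights which of arbitrarily many forget sets was used (Theorem 4.2). The largest possible peak occurs already for one deleted sample (Proposition 1).

**Algorithmic Consequences.** No drift regularizer makes one orthogonal gradient step approximately optimal for ReLU networks (Theorem 2.1). At depth three or more, arbitrarily many small steps also fail if they keep the retain set fitted and never exceed the original norm (Corollary 1). These obstructions apply even to a method with all the data and unlimited computation.

**Related work.** Besides [BMS25], convergence to the retrained model has been shown for a shrinking method in linearized networks [LC26]. Other lower bounds concern the information that an unlearner must store [RSS26]. We place no restriction on that information.

The closest results concern loss landscapes. Without a norm constraint, low-loss networks can be connected under width or dropout assumptions [Ngu19, KWL+19]. With weight decay, wide two-layer networks admit nonincreasing paths to a global optimum [KMP25], building on the analysis of parallel architectures in [HV17]. Vardi, Shamir, and Srebro [VSS22] exhibit stationary points and local optima of margin maximization that are not global. We are not aware of an earlier sharp norm barrier for deep fully connected networks, or of a tradeoff between that barrier and the change in predictions.

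Our upper bound is a standard use of homogeneity together with width reduction in the style of [JGHG22]; see also [OP26]. The contribution is the matching lower bound. It uses the known relation between weight norms and Schatten quasi-norms [DKS21, Jac23]. It also forces the first $L-2$ layers to act linearly on most of the data. Removing a layer on a region where it is linear is a technique from depth lower bounds [Saf26], and linear layers followed by one ReLU layer are studied in [POW23].

## 2 Unlearning in Deep ReLU Networks

Following the model classes in [BMS25], we use networks with scalar output and no biases:
$$f(\theta,x)=c^\top\phi\big(A_{L-1}\,\phi(\cdots\phi(A_1x))\big),\qquad \phi(t)=(t)_+=\max\{t,0\}.$$
Every hidden layer has width $h$. The complexity measure is $\|\theta\|^2=\|c\|^2+\sum_\ell\|A_\ell\|_F^2$. Throughout, $\theta^*$ is any minimum-norm interpolator of $\mathcal D$ and $\theta_r^*$ is any minimum-norm interpolator of $\mathcal D_r$, both of width $h$. Our negative results therefore start from an optimally trained model. Further notation is in Appendix A.

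### 2.1 A Single Relaxed Step

For a drift regularizer $\hat R$, the framework of [BMS25] solves
$$\min_\Delta\ \|\theta^*+\Delta\|^2+\hat R(\Delta)\qquad\text{s.t.}\quad \nabla_\theta f(\theta^*,x)^\top\Delta=0\quad\forall (x,y)\in\mathcal D_r.\tag{2}$$
We first show that the feasible set can contain no improvement at all. The retain set below is the two-point example of [VSS22]. We add a forget sample that makes its bad stationary point globally optimal before the deletion.

**Theorem 2.1.** *Let $L,h\ge2$ and $0<\kappa<1/2$. Let $\mathcal D_r=\{((\kappa,1),1),\,((\kappa,-1),1)\}$ and $\mathcal D_f=\{((1,0),1/\kappa)\}$. Then $\|\theta_r^*\|^2\le(2\kappa)^{2/L}\|\theta^*\|^2$. The gradients in (2) exist, and every feasible $\Delta$ satisfies*
$$\|\theta^*+\Delta\|^2=\|\theta^*\|^2+\|\Delta\|^2.$$

Thus no choice of $\hat R$ gives a bounded approximation ratio. This example leaves open whether noise and repeated linearization can help.

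### 2.2 Defining Local Unlearning

The orthogonality constraint is meant to preserve the retained predictions, and the drift regularizer is meant to keep each update small. We study all procedures with these two properties.

**Definition 2.1.** A sequence $\theta_0=\theta^*,\theta_1,\dots,\theta_T$ is a *$\delta$-local trajectory* if $\|\theta_{t+1}-\theta_t\|\le\delta\|\theta^*\|$ for all $t<T$, and $|f(\theta_t,x)-y|\le\delta$ for all $t\le T$ and $(x,y)\in\mathcal D_r$.

The number of steps and the rule that chooses them are unrestricted. A continuous path of interpolators of $\mathcal D_r$ starting at $\theta^*$ gives a $\delta$-local trajectory for every $\delta>0$.

We measure progress by the *forgetting level*
$$u(\theta)=\frac1{|\mathcal D_f|}\sum_{(x,y)\in\mathcal D_f}\big(y-f(\theta,x)\big).$$
In our main example all forget labels equal $1$, and the retrained model predicts nearly $0$ on average. Unlearning must then take the level from $0$ to nearly $1$.

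## 3 Unlearning by Cross-Fading

**Theorem 3.1.** *Let $L\ge2$ and $h\ge2|\mathcal D|^2$. There are a continuous path $\theta(t)$ from $\theta^*$ to $\theta_r^*$ and a continuous nondecreasing function $s(t)$ from $0$ to $1$ such that $\|\theta(t)\|^2\le F(s(t))$ and*
$$f(\theta(t),x)=(1-s(t))\,f(\theta^*,x)+s(t)\,f(\theta_r^*,x)\qquad\forall (x,y)\in\mathcal D.$$

The path interpolates $\mathcal D_r$ throughout. For $L=2$ the function $F$ is linear, so the original norm is never exceeded, in agreement with [KMP25]. For $L\ge3$, Hölder's inequality gives
$$F_{\max}:=\max_{0\le s\le1}F(s)=\Big(\|\theta^*\|^{\frac{2L}{L-2}}+\|\theta_r^*\|^{\frac{2L}{L-2}}\Big)^{\frac{L-2}{L}}\le2^{1-2/L}\|\theta^*\|^2.\tag{3}$$

This path shares no neurons between the two models. A fully connected network has many other options. It could reuse features, replace one layer at a time, or switch models on one region of the data at a time. We next show that none of these helps in the worst case.

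## 4 Matching Lower Bounds

From now on, $L\ge3$, $q=L-2$, and $p=2/q$.

### 4.1 A Hard Instance

Given integers $0=k_0<k_1<\dots<k_{K+1}$, divide the singular values of a matrix into bands and define
$$\|A\|_{(b)}^2=\sum_{k_{b-1}<i\le k_b}\sigma_i(A)^2,\qquad Q_b(\theta)=\|c\|\,\|A_{L-1}\|_F\prod_{\ell=1}^q\|A_\ell\|_{(b)}.$$
The quantity $Q_b$ measures the weight that the network places in band $b$. The following lemma ties the predictions of every network of bounded norm to these quantities.

**Lemma 1.** *Let $K\ge1$ and $a,\eta\in(0,1)$. Put $\alpha_1=\dots=\alpha_K=1$ and $\alpha_{K+1}=a$. There are bands with $k_1=1$, a width $h_0$, a retain set $\mathcal D_r$ with labels in $\{0,1\}$, and disjoint forget sets $\mathcal D_f^1,\dots,\mathcal D_f^K$ with all labels $1$, with the following properties.*

*(a) At width $h_0$, the set $\mathcal D_r$ has an interpolator with $\|\theta\|^2\le L(a+\eta)^{2/L}$, and each $\mathcal D_r\sqcup\mathcal D_f^b$ has one with $\|\theta\|^2\le L(1+\eta)^{2/L}$.*

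*Now let $\theta$ have any width, with $\|\theta\|^2\le3L$ and error at most $\delta$ on every retained sample. Define the scores $z_b=Q_b(\theta)/\alpha_b+\eta$, and let $u$ be the forgetting level of $\theta$ on $\mathcal D_f^1$.*

*(b) $\max_bz_b\ge1-2\delta$.*

*(c) $z_1\ge|1-u|-\delta$. If $\theta$ interpolates $\mathcal D_f^b$, then $z_b\ge1-\delta$.*

*(d) If $z':=\max_{b>1}z_b$ is at most $z_1$, then*
$$\frac{1-u-\delta}{z_1}+\frac{u-\delta}{z'}\le1.$$

The construction starts with $K+1$ blocks of input coordinates whose dimensions are very different. The retained label is $0$ at the origin and $1$ on a product of spheres, so the length of any one block predicts it. The set $\mathcal D_f^b$ contains points where only block $b$ is nonzero, which makes the original model use that block.

We repeat this pattern at many locations, chosen so that the first $q$ layers are nearly affine on most copies. Using block $b$ then requires carrying about $k_b$ dimensions through all of those layers. Different blocks need different bands of singular values, so they cannot share their weights.

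### 4.2 Changing the Forget Set Predictions

**Theorem 4.1.** *Let $L\ge3$ and $\varrho,\varepsilon\in(0,1)$. There are $\mathcal D_r$ and $\mathcal D_f$ with labels in $\{0,1\}$ such that the following hold at all sufficiently large widths, for all choices of $\theta^*$ and $\theta_r^*$.*

*(i) $\big|\|\theta_r^*\|^2/\|\theta^*\|^2-\varrho\big|\le\varepsilon$ and $|u(\theta_r^*)-1|\le\varepsilon$.*

*(ii) For every $\delta>0$ and $u\in[0,1]$, every $\delta$-local trajectory with $u(\theta_T)\ge u$ satisfies*
$$\max_t\|\theta_t\|^2\ \ge\ \big(1-\varepsilon-8\delta^{2/L}\big)\max_{0\le s\le u}F(s).$$

The path of Theorem 3.1 reaches level at least $(1-\varepsilon)u$ with peak squared norm at most $\max_{s\le u}F(s)$. The two theorems therefore determine the whole worst-case tradeoff as $\varepsilon,\delta\to0$. When $u$ is small, the extra cost is about $u^{2/L}\|\theta_r^*\|^2$. An allowance of a small fixed fraction of $\|\theta_r^*\|^2$ thus buys a forgetting level that is exponentially small in the depth.

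### 4.3 Hiding the Forget Set

Unlearning should also remove information from the parameters. Below the peak (3), all of that information can remain.

**Theorem 4.2.** *Let $L\ge3$, $K\ge1$, and $\varrho,\varepsilon\in(0,1)$. There are one retain set, $K$ forget sets, and a decoder that maps networks to $[K+1]$, with the following property at all sufficiently large widths. Suppose $\mathcal D=\mathcal D_r\sqcup\mathcal D_f^b$ for any $b\in[K]$. Then $\|\theta_r^*\|^2/\|\theta^*\|^2$ is within $\varepsilon$ of $\varrho$, and the decoder returns $b$ at every iterate of every $\delta$-local trajectory with*
$$\max_t\|\theta_t\|^2<\big(1-\varepsilon-8\delta^{2/L}\big)F_{\max}.$$
*It returns $K+1$ on every $\theta_r^*$.*

If $b$ is uniformly random, every such iterate reveals all $\log_2K$ bits of it, whereas retraining reveals none. With the budget $F_{\max}$, Theorem 3.1 reaches the retrained model itself. The transition between these outcomes is therefore sharp.

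The extreme case of (3) needs only one deletion.

**Proposition 1.** *Let $L\ge3$ and $\varepsilon\in(0,1)$. There is an instance with $|\mathcal D_f|=1$ such that, at all sufficiently large widths, every $\delta$-local trajectory ending at a minimum-norm interpolator of $\mathcal D_r$ satisfies*
$$\max_t\|\theta_t\|^2\ge\big(1-\varepsilon-8\delta^{2/L}\big)\,2^{1-2/L}\|\theta^*\|^2.$$

## 5 From Lower Bounds to Algorithms

The projection step of MinNorm-OG replaces $\theta$ by $\theta-(1+\lambda)^{-1}\Pi\theta$, where $\Pi$ is an orthogonal projection. It never increases the norm. The ridge baseline of [BMS25] descends $\mathcal J(\theta;\mathcal D_r)+\lambda\|\theta\|^2$, where we take $\mathcal J$ to be the mean squared error. Our bounds limit both approaches.

**Corollary 1.** *Let $L\ge3$ and $\varrho,u_0\in(0,1)$. There are an instance and constants $\delta,\lambda_0>0$ such that, at all sufficiently large widths, $\|\theta_r^*\|^2\le\varrho\|\theta^*\|^2$ and $u(\theta_r^*)\ge1-u_0$. Nevertheless, the forgetting level stays below $u_0$*

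*(i) along every $\delta$-local trajectory with $\|\theta_t\|\le\|\theta^*\|$ for all $t$;*

*(ii) along every continuous path from $\theta^*$ on which the ridge objective, with $0<\lambda\le\lambda_0$, never exceeds its initial value.*

To unlearn on this instance, a run of MinNorm-OG must exceed the original norm, lose accuracy on a retained sample, or take a long step. This holds for every batch size and schedule, and with added noise.

## 6 Conclusion

We determined the worst-case norm needed to unlearn in a deep ReLU network while preserving the retained predictions. Fading between two separate networks is optimal at every level of forgetting, and the monotone behavior of linear models fails from depth three onward.

Our examples are large, and their input coordinates have very different scales. They do not show that the same cost arises on natural data. They also leave room for methods that take long steps or temporarily give up the fit to the retain set. Finding conditions on the data under which the cost vanishes is a natural next question.

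# Appendix

## A General Notation

Unmarked norms are Euclidean, and $[n]=\{1,\dots,n\}$. We identify $\mathbb R^d$ with the first $d$ coordinates of any larger space. Singular values are listed in decreasing order and padded with zeros. A neuron is *idle* if all its incoming and outgoing weights vanish. We write $\Phi_\ell(x)$ for the output of hidden layer $\ell$, with $\Phi_0(x)=x$.

We use two standard matrix inequalities.

- **Horn's inequality** [HJ91, Section 3.3]. For every $n$ and every $p>0$, $\sum_{i\le n}\sigma_i(X_1\cdots X_q)^p\le\sum_{i\le n}\prod_\ell\sigma_i(X_\ell)^p$.
- **Mirsky's inequality** [Mir60]. $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

Let $P(\theta)=\|c\|\prod_{\ell=1}^{L-1}\|A_\ell\|_F$. The AM–GM inequality and Hölder's inequality with $q$ factors give
$$\|\theta\|^2\ge L\,P(\theta)^{2/L},\qquad \sum_bQ_b(\theta)^p\le P(\theta)^p.\tag{4}$$
Rescaling the layers by positive factors with product $1$ preserves $f$, $P$, and every $Q_b$. If $P>0$, some such rescaling makes the first inequality an equality.

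By Mirsky's inequality, the vector of the $L$ factors in $Q_b$ is a $1$-Lipschitz function of $\theta$. Its norm is at most $\|\theta\|$. On the ball of radius $\sqrt{3L}$ in $\mathbb R^L$, the product of the coordinates has squared gradient norm at most $L3^{L-1}$, by Maclaurin's inequality. Hence
$$|Q_b(\theta)-Q_b(\theta')|\le\sqrt{L3^{L-1}}\,\|\theta-\theta'\|\qquad\text{if }\|\theta\|^2,\|\theta'\|^2\le3L.\tag{5}$$

## B Tools for the Hard Instance

### B.1 Making the Early Layers Affine

The first lemma places copies of a finite set so that the first $q$ layers are nearly affine on most copies. These layers can still translate all copies back to the origin at almost no extra cost.

**Lemma 2.** *Let $S\subset\mathbb R^k$ be finite and let $\zeta>0$. There is a finite set $\mathcal O\subset\mathbb R^{k+2q}$ such that $(o,v)\mapsto o+v$ is injective on $\mathcal O\times S$ and the following hold.*

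*(i) Let $A_1,\dots,A_q$ have any widths and Frobenius norms at most $1$. For each $o\in\mathcal O$ there are a vector $\beta_o$ and a matrix $J_o=D_qA_q\cdots D_1A_1$, with diagonal $0/1$ matrices $D_\ell$ depending on $o$, such that for uniformly random $o$,*
$$\mathbb E\max_{v\in S}\|\Phi_q(o+v)-J_ov-\beta_o\|\le\zeta.$$

*(ii) For every nonempty $I\subseteq[k]$ there are $A_1,\dots,A_q$ and a matrix $V$ such that $V\Phi_q(o+v)=v_I$ for all $(o,v)\in\mathcal O\times S$, and*
$$\|V\|_{\rm op}\prod_{\ell\le q}\|A_\ell\|_F\le(1+\zeta)|I|^{q/2}.$$

*Proof.* Fix $\kappa>0$ with $1+\kappa^2(k+2q)<(1+\zeta)^{2/q}$. Put $S_{q+1}=S$. For $\ell=q,\dots,1$, suppose that $S_{\ell+1}\subset\mathbb R^d$ has been defined, where $d=k+2(q-\ell)$. Let $\rho>0$ bound the norms of its points. Set
$$\mathcal O_\ell=\big\{o^j=(Mj^2,\dots,Mj^{d+1},\ \Gamma j,\ \Gamma):j\in[N]\big\},\qquad S_\ell=\mathcal O_\ell+S_{\ell+1}.$$
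The constants depend on $\ell$ and are chosen in this order.

1. Take $N\ge d+2$ with $\rho\sqrt{(d+1)/N}\le\zeta/q$.
2. By Lagrange interpolation, there is a constant $C$ that bounds the coefficient norm of every polynomial of degree at most $d+1$ whose absolute value is at most $1$ at $d+2$ points of $[N]$. Take $M>C\rho$.
3. Take $\Gamma$ as large as the proof of (ii) requires. Part (i) holds for every $\Gamma>0$.

Let $\mathcal O=\mathcal O_1+\dots+\mathcal O_q$. The last two coordinates of a point of $S_\ell$ determine its summand in $\mathcal O_\ell$. This proves injectivity, and it shows that a uniform $o\in\mathcal O$ is a sum of independent uniform $o_\ell\in\mathcal O_\ell$.

*Part (i).* Consider one level $\ell$. Say that an affine function $w^\top x+\beta$ on $\mathbb R^{d+2}$ *splits* $j$ if it takes both positive and negative values on $o^j+S_{\ell+1}$. In that case the first $d$ coordinates of $w$ form a nonzero vector $w'$, and $|w^\top o^j+\beta|\le\rho\|w'\|$. The map $j\mapsto w^\top o^j+\beta$ is a polynomial of degree at most $d+1$ whose coefficients include those of $Mw'$. Splitting $d+2$ indices would give $M\|w'\|\le C\rho\|w'\|$, a contradiction. So each affine function splits at most $d+1$ indices.

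Now consider $x\mapsto\phi(Ax+\beta)$ with $\|A\|_F\le1$. On the copy $o^j+S_{\ell+1}$, a neuron that does not split $j$ equals either its pre-activation or zero. Replace each neuron that splits $j$ by its value at $o^j$. If its row is $w$, this causes error at most $\rho\|w\|$. The result has the form $v\mapsto DAv+\beta'$ for a diagonal $0/1$ matrix $D$. Its maximum error $E_j$ on the copy satisfies
$$\frac1N\sum_jE_j^2\le\frac{\rho^2(d+1)}N\|A\|_F^2\le(\zeta/q)^2.$$
In particular, the mean of $E_j$ is at most $\zeta/q$.

We apply this layer by layer, starting from $J=\mathrm{Id}$ and $\beta=0$. Given $o_1,\dots,o_{\ell-1}$, suppose that $Jx+\beta$ approximates $\Phi_{\ell-1}(o_1+\dots+o_{\ell-1}+x)$ on $S_\ell$. Layer $\ell$ is $1$-Lipschitz, so it does not enlarge this error. Apply the previous paragraph to the matrix $A_\ell J$ restricted to $\mathbb R^{d+2}$, with offset $A_\ell\beta$. The expected error grows by at most $\zeta/q$. After $q$ layers we obtain (i).

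*Part (ii).* Let $G$ be diagonal with entries $1$ on $I$ and $\kappa$ elsewhere. Starting with $V_0=\mathrm{Id}$, we maintain
$$V_\ell\Phi_\ell(o_1+\dots+o_\ell+v)=G^\ell v\qquad\forall v\in S_{\ell+1}.$$
When $o_\ell=o^j$, layer $\ell$ can read the vector $g=V_{\ell-1}\Phi_{\ell-1}=G^{\ell-1}(o^j+v)$. Its last two coordinates are $\kappa^{\ell-1}\Gamma\,(j,1)$. Thus $j$ and $1$ are linear functions of $g$ with coefficients $O(1/\Gamma)$.

Use $d$ neurons with pre-activations $(Gg)_i+\beta_0$ for $i\in[d]$. Here $\beta_0$ is a constant, independent of $\Gamma$, that makes them all nonnegative. Use $N$ further neurons with pre-activations $\sqrt\Gamma\,(j-i+1)$ for $i\in[N]$. Together these pre-activations equal $\tilde A_\ell g$ for a matrix with $\|\tilde A_\ell\|_F\le\|G\|_F+O(\Gamma^{-1/2})$. Put $A_\ell=\tilde A_\ell V_{\ell-1}$.

The matrix $((j-i+1)_+)_{i,j\in[N]}$ is triangular with unit diagonal. Hence some matrix $U$, independent of $\Gamma$, maps its $j$th column to $G^\ell(Mj^2,\dots,Mj^{d+1})+\beta_0\mathbf 1$ for every $j$. Then $V_\ell=[\,\mathrm{Id},\ -\Gamma^{-1/2}U\,]$ maintains the invariant, and $\|V_\ell\|_{\rm op}\to1$ as $\Gamma\to\infty$.

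The matrices $\tilde A_\ell$ and $V_\ell$ do not depend on the constants of levels $1,\dots,\ell-1$, which are chosen later. By the choice of $\kappa$, we can take $\Gamma$ so that $\|\tilde A_\ell\|_F\|V_\ell\|_{\rm op}\le(1+\zeta)^{1/q}\sqrt{|I|}$ for every $I$. Multiplying over $\ell$ proves (ii). ∎

### B.2 Test Points Adapted to the Network

Let $k_1=1$ and write $\mathbb R^k=\mathbb R^{k_1}\oplus\dots\oplus\mathbb R^{k_{K+1}}$. With $\alpha_b$ as in Lemma 1, let $\Sigma_b$ be the sphere in block $b$ of radius
$$\rho_1=2,\qquad \rho_b=\sqrt{2\pi}\,k_b^{(q+1)/2}/\alpha_b\quad(b\ge2).$$

**Lemma 3.** *Let $\zeta>0$, and suppose that the ratios $k_b/k_{b-1}$ for $b\ge2$ are sufficiently large in terms of $q,K,\zeta$. Let $J=D_qA_q\cdots D_1A_1$ with diagonal $0/1$ matrices $D_\ell$, and put $\gamma_b=\prod_{\ell\le q}\|A_\ell\|_{(b)}$. There are independent symmetric random vectors $v_b\in\Sigma_b$ such that, for all unit vectors $w$ and all $\mu_b\ge0$,*
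$$\mathbb E\Big(\sum_b\mu_b\,w^\top Jv_b\Big)_+\le(1+\zeta)\max_b\frac{\mu_b\gamma_b}{\alpha_b}.$$

*Proof.* We start with a scalar inequality. For $s,\tau\ge0$, a random sign $\xi$, and an independent standard Gaussian $Z$,
$$\mathbb E(s\xi+\tau Z)_+\le\sqrt{s^2/4+\tau^2/(2\pi)}.\tag{6}$$
The left side equals $\frac12\mathbb E\max\{s,\tau|Z|\}$. The case $\tau=0$ is immediate, so rescale to $\tau=\sqrt{\pi/2}$. Then $Y=\tau|Z|$ has mean $1$, second moment $\pi/2$, and density at most $2/\pi$. We need $\mathbb E\max\{s,Y\}\le\sqrt{1+s^2}$.

For $s\le1$, the expectation is $1+\int_0^s\Pr(Y\le t)\,dt\le1+s^2/\pi$. This suffices because $2/\pi+1/\pi^2<1$. For $s\ge1$, the inequality $\max\{s,Y\}\le s+Y^2/(4s)$ bounds it by $s+\pi/(8s)$. This suffices because $\pi/4+\pi^2/64<1$.

*Subspaces.* Let $E_1$ be the first block, and let $v_1$ be uniform on $\{\pm2e_1\}$. Note that $\|Je_1\|\le\gamma_1$.

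Fix $b\ge2$. Remove the top $k_{b-1}$ singular components from each $A_\ell$ to get $A_\ell'$, and let $J'=D_qA_q'\cdots D_1A_1'$. Telescoping shows that $\operatorname{rank}(J-J')\le qk_{b-1}$. The earlier blocks have total dimension at most $Kk_{b-1}$. Hence block $b$ contains a subspace $E_b$ of dimension
$$n=k_b-(q+K)k_{b-1}$$
on which $J=J'$, and whose image under $J$ is orthogonal to the images of all earlier blocks.

Let $\lambda_1,\dots,\lambda_n$ be the singular values of $J|_{E_b}$, with right singular vectors $r_1,\dots,r_n$. Since $n\le k_b-k_{b-1}$, Horn's and Hölder's inequalities give
$$\sum_{i\le n}\lambda_i^p\le\sum_{i\le n}\prod_\ell\sigma_i(A_\ell')^{2/q}\le\prod_\ell\Big(\sum_{i\le n}\sigma_i(A_\ell')^2\Big)^{1/q}\le\gamma_b^p.\tag{7}$$

*Random vectors.* If $\gamma_b=0$, take $v_b$ uniform on $\{\pm\rho_br_1\}$. Then $Jv_b=0$, and we omit this block below.

Otherwise, fix a small $\chi>0$ and put $\Lambda=\gamma_bn^{-q/2}$ and $\tilde\lambda_i=(\lambda_i^p+\chi\Lambda^p)^{1/p}$. By (7), the mean of $\tilde\lambda_i^p$ is at most $(1+\chi)\Lambda^p$. By convexity of $t\mapsto t^{-q}$, the mean of $\tilde\lambda_i^{-2}$ is at least $(1+\chi)^{-q}\Lambda^{-2}$. With independent standard Gaussians $Z_i$, define
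$$g_b=\tau_b\sum_{i\le n}Z_i\,r_i/\tilde\lambda_i,$$
where $\tau_b$ is chosen so that $\mathbb E\|g_b\|^2=\rho_b^2$. Then
$$\tau_b\le(1+\chi)^{q/2}\frac{\rho_b\Lambda}{\sqrt n}=(1+\chi)^{q/2}\Big(\frac{k_b}n\Big)^{\frac{q+1}2}\sqrt{2\pi}\,\frac{\gamma_b}{\alpha_b}.\tag{8}$$
In the basis $(r_i)$, each coordinate of $g_b$ has variance at most $(1+1/\chi)^q\rho_b^2/n$. Therefore $\operatorname{Var}\|g_b\|^2\le2(1+1/\chi)^q\rho_b^4/n$. When $n$ is large in terms of $q$ and $\chi$, Chebyshev's inequality gives $\|g_b\|\ge(1-\chi)\rho_b$ with probability at least $1-\chi$. Let $v_b$ be $\rho_bg_b/\|g_b\|$ conditioned on this event, independently across blocks.

*The bound.* Each block remains symmetric after conditioning, so we may multiply the blocks by independent random signs $\xi_b$. The function $(t_b)\mapsto\mathbb E_\xi(\sum_b\xi_bt_b)_+$ is convex and even in each coordinate, hence nondecreasing in each $|t_b|$. Normalizing the $g_b$ therefore costs a factor of at most $(1-\chi)^{-1}$. Conditioning costs at most $(1-\chi)^{-K}$. Thus
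$$\mathbb E\Big(\sum_b\mu_bw^\top Jv_b\Big)_+\le(1-\chi)^{-K-1}\,\mathbb E\Big(\mu_1w^\top Jv_1+\sum_{b\ge2}\mu_bw^\top Jg_b\Big)_+.$$

Let $w_b$ be the projection of $w$ onto $JE_b$. These spaces are orthogonal, so $\sum_b\|w_b\|^2\le1$. Within a block, the vectors $Jr_i$ are orthogonal with lengths $\lambda_i\le\tilde\lambda_i$. The variable on the right is therefore distributed as $s\xi+\tau Z$, where
$$s\le2\mu_1\gamma_1\|w_1\|,\qquad\tau^2\le\sum_{b\ge2}\mu_b^2\tau_b^2\|w_b\|^2.$$
By (6), the expectation on the right is at most the largest of $\mu_1\gamma_1$ and the numbers $\mu_b\tau_b/\sqrt{2\pi}$. The lemma follows from (8) by taking $\chi$ small and then the ratios $k_b/k_{b-1}$ large. ∎

## C Proofs

### C.1 Proof of Theorem 2.1

Every interpolator of $\mathcal D$ satisfies $1/\kappa=f(\theta,e_1)\le P(\theta)\le(\|\theta\|^2/L)^{L/2}$. A balanced chain of single neurons computing $(x_1)_+/\kappa$ interpolates $\mathcal D$ and attains equality. So $\theta^*$ attains equality, and $\|\theta^*\|^2=L\kappa^{-2/L}$. The function $|x_2|$ interpolates $\mathcal D_r$ and has a representation with $P=2$. This gives the norm comparison.

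Equality forces $\|\phi(A_\ell g)\|=\|A_\ell\|_F\|g\|$ for $g=\Phi_{\ell-1}(e_1)$. Hence every row of $A_\ell$ is a nonnegative multiple of $g$. It follows that $A_\ell$ is a positive multiple of $w_\ell w_{\ell-1}^\top$, where $w_0=e_1$ and each $w_\ell$ is nonzero with nonnegative entries. Also, $c$ is a positive multiple of $w_{L-1}$. Thus every neuron is either idle or has positive pre-activation whenever $x_1>0$.

Under a perturbation $\Delta$, an idle neuron has activation $O(\|\Delta\|)$ and outgoing weights $O(\|\Delta\|)$. For fixed $x$ with $x_1>0$, the value $f(\theta^*+\Delta,x)$ therefore agrees up to $O(\|\Delta\|^2)$ with the network obtained by deleting the activations. So $\nabla_\theta f(\theta^*,x)$ exists and is linear in $x$ on this half-plane.

The vector $e_1$ is a linear combination of the two retained inputs. Hence every feasible $\Delta$ is orthogonal to $\nabla_\theta f(\theta^*,e_1)$. Since $\theta^*$ maximizes $f(\cdot,e_1)$ on its sphere, this gradient is a multiple of $\theta^*$. It is nonzero by homogeneity. Therefore $\Delta\perp\theta^*$. ∎

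### C.2 Proof of Theorem 3.1

Let $n=|\mathcal D|$ and write $A_L=c^\top$. We first move any network continuously to one with at most $n^2$ non-idle neurons per layer, without changing its predictions on $\mathcal D$ or increasing its norm.

Fix a hidden layer $\ell$ and let $H\in\mathbb R^{h\times n}$ hold its activations on $\mathcal D$. Let $\Pi$ project onto the column span of $Z=A_{\ell+1}H$. Moving $A_{\ell+1}$ linearly to $\Pi A_{\ell+1}$ preserves $Z$ and does not increase the norm. Now write $Z=\sum_jZ_j$, where $Z_j$ is the contribution of neuron $j$. All the $Z_j$ lie in a space of dimension at most $n^2$.

If more than $n^2$ neurons are non-idle, there is a nontrivial relation $\sum_j\nu_jZ_j=0$ among them. Multiply the incoming and outgoing weights of neuron $j$ by $\sqrt{1+t\nu_j}$. This preserves $Z$ and changes the squared norm linearly in $t$. Choose the sign of $\nu$ so that the norm does not increase. Then some $\nu_j$ is negative, and we increase $t$ until a neuron becomes idle. Repeat this as needed, and then treat the other layers. Idle neurons stay idle under both operations, since a zero row of $A_{\ell+1}$ gives a zero row of $\Pi$.

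Apply this reduction to $\theta^*$ and $\theta_r^*$ to get $\theta'$ and $\theta''$. A neuron can be moved to an idle position by splitting its incoming and outgoing weights with factors $\sqrt{1-t}$ and $\sqrt t$. This preserves both the function and the norm. Since $h\ge2n^2$, we can move the neurons of $\theta'$ to positions that $\theta''$ does not use.

The network $(1-s)^{1/L}\theta'+s^{1/L}\theta''$ now computes $(1-s)f(\theta',\cdot)+sf(\theta'',\cdot)$ and has squared norm at most $F(s)$. Follow it from $s=0$ to $s=1$, and then reverse the reduction of $\theta_r^*$. ∎

### C.3 Proof of Lemma 1

Put $C_0=(3L)^{L/2}$ and $c_0=\eta/(\eta+C_0/a)$. Choose $\zeta\in(0,\eta]$ so small that $\zeta'=C_0(K+2)\zeta$ satisfies
$$(1+\zeta)(1-c_0)+4\zeta'/\eta\le1.\tag{9}$$
Choose the $k_b$ by Lemma 3. Let $\mathcal N_b\subseteq\Sigma_b$ be a finite $\zeta$-net, so that $\mathcal N_1=\{\pm2e_1\}$. Put $\mathcal N=\mathcal N_1+\dots+\mathcal N_{K+1}$. Apply Lemma 2 to $S=\{0\}\cup\mathcal N\cup\mathcal N_1\cup\dots\cup\mathcal N_K$, and define
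$$\mathcal D_r=\{(o,0):o\in\mathcal O\}\cup\{(o+v,1):o\in\mathcal O,\ v\in\mathcal N\},$$
$$\mathcal D_f^b=\{(o+v,1):o\in\mathcal O,\ v\in\mathcal N_b\}.$$

**Part (a).** For each $b\in[K+1]$ we find a finite sum $\sum_jc_j\phi(w_j^\top v)$ on block $b$ that equals $1$ on $\mathcal N_b$ and has $\sum_j|c_j|\|w_j\|\le\alpha_bk_b^{-q/2}$. For $b=1$, take $|v|/2$. For $b\ge2$, a standard Gaussian $g\in\mathbb R^{k_b}$ satisfies
$$\frac{\sqrt{2\pi}}{\rho_b}\,\mathbb E\,\phi(g^\top v)=1\quad(v\in\Sigma_b),\qquad\frac{\sqrt{2\pi}}{\rho_b}\,\mathbb E\|g\|\le\alpha_bk_b^{-q/2}.$$
The mean of the finite-dimensional random vector $\big((\phi(g^\top v))_{v\in\mathcal N_b},\|g\|\big)$ lies in the convex hull of its range. This gives the finite sum.

Rescale its neurons so that $|c_j|=\|w_j\|$, and let $W$ have rows $w_j^\top$. Then $\|c\|\|W\|_F\le\alpha_bk_b^{-q/2}$. Apply Lemma 2(ii) with $I$ equal to block $b$, and set $A_{L-1}=WV$. The resulting network interpolates $\mathcal D_r$, and also $\mathcal D_f^b$ if $b\le K$. It has $P\le(1+\zeta)\alpha_b\le\alpha_b+\eta$. Balancing the layers and padding with idle neurons proves (a).

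**Parts (b)–(d).** Divide $A_1,\dots,A_q$ by $\sqrt{3L}$ and multiply $c$ by $(3L)^{q/2}$. This preserves $f$ and the scores. Afterwards, $\|A_\ell\|_F\le1$ for $\ell\le q$, and $\|c\|\|A_{L-1}\|_F\le C_0$. Take $J_o$ and $\beta_o$ from Lemma 2(i), and put
$$f_o(v)=c^\top\phi\big(A_{L-1}(J_ov+\beta_o)\big).$$
Each $f_o$ is $C_0$-Lipschitz, and $\mathbb E\max_{v\in S}|f(\theta,o+v)-f_o(v)|\le C_0\zeta$.

Draw $o$ uniformly, and then draw $v_1,\dots,v_{K+1}$ from Lemma 3 applied to $J_o$. Define
$$m_0=\mathbb Ef_o(0),\qquad m_b=\mathbb Ef_o(v_b),\qquad m=\mathbb Ef_o(v_1+\dots+v_{K+1}).$$
Rounding each $v_b$ to its net gives
$$|m_0|\le\delta+\zeta',\qquad m\ge1-\delta-\zeta',\qquad|m_1-(1-u)|\le\zeta'.\tag{10}$$
The last bound uses that $v_1$ is uniform on $\mathcal N_1$. If $\theta$ interpolates $\mathcal D_f^b$, then also $m_b\ge1-\zeta'$.

Fix $b$ and numbers $z\ge z'$ with $z\ge z_b$ and $z'\ge\max_{b'\ne b}z_{b'}$. We claim that
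$$\frac{m_b-m_0}{z}+\frac{m-m_b}{z'}\le(1+\zeta)(1-c_0).\tag{11}$$
For an integrable symmetric random variable $Y$, define
$$\psi_Y(\beta)=\mathbb E\phi(\beta+Y)-\phi(\beta)=\mathbb E(Y-|\beta|)_+.$$
This function is nonnegative and nonincreasing in $|\beta|$.

Fix $o$ and consider a neuron of the last hidden layer, normalized to have a unit row $w$. Put $\beta=w^\top\beta_o$, $X=w^\top J_ov_b$, and $Y=\sum_{b'\ne b}w^\top J_ov_{b'}$. The variables $X$ and $Y$ are independent and symmetric. Apart from its output weight, the neuron contributes the following nonnegative amount to the left side of (11):
$$\begin{aligned}
\frac{\psi_X(\beta)}z+\frac{\mathbb E\,\psi_Y(\beta+X)}{z'}
&=\psi_{X/z}\Big(\frac\beta z\Big)+\mathbb E\,\psi_{Y/z'}\Big(\frac{\beta+X}{z'}\Big)\\
&\le\psi_{X/z}\Big(\frac\beta z\Big)+\mathbb E\,\psi_{Y/z'}\Big(\frac{\beta+X}{z}\Big)\\
&=\psi_{X/z+Y/z'}\Big(\frac\beta z\Big)\ \le\ \mathbb E\Big(\frac Xz+\frac Y{z'}\Big)_+.
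\end{aligned}$$
The first inequality uses $z\ge z'$.

The absolute output weights of the normalized neurons sum to at most $\|c\|\|A_{L-1}\|_F$. Apply Lemma 3, sum over the neurons, and average over $o$. The left side of (11) is then at most $(1+\zeta)\max_iQ_i/(\alpha_iz_i)$. Since $Q_i/\alpha_i\le C_0/a$, each of these ratios is at most $1-c_0$. This proves (11). The same argument, using only $0\le\psi_X(\beta)\le\mathbb E(X)_+$, gives
$$|m_b-m_0|/z_b\le(1+\zeta)(1-c_0).\tag{12}$$

Substitute (10) into (11) and (12). All scores are at least $\eta$, so the terms containing $\zeta'$ total at most $4\zeta'/\eta$, which (9) absorbs. Taking $z=z'=\max_bz_b$ in (11) gives (b). Inequality (12) gives (c). Taking $b=1$, $z=z_1$, and $z'=\max_{b>1}z_b$ in (11) gives (d). ∎

### C.4 Proof of Theorems 4.1 and 4.2

Apply Lemma 1 with $a=\varrho^{L/2}$ and a small $\eta$, and let $h\ge h_0$. For Theorem 4.1, take $K=1$ and $\mathcal D_f=\mathcal D_f^1$. Below, $o(1)$ tends to zero with $\eta$, uniformly in the width and in the choice of minimizers. Say that band $b$ *leads* at $\theta$ if its score is strictly the largest. The decoder returns a band with the largest score.

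**The two minimizers.** Let $\theta^*$ be trained on $\mathcal D_r\sqcup\mathcal D_f^b$. Parts (a) and (c) of Lemma 1, together with (4), give
$$1-\eta\le Q_b(\theta^*)\le P(\theta^*)\le(\|\theta^*\|^2/L)^{L/2}\le1+\eta.$$
By (4), every other $Q_{b'}(\theta^*)$ is $o(1)$. So band $b$ leads at $\theta^*$, and $\|\theta^*\|^2/L=1+o(1)$.

At $\theta_r^*$, part (a) gives $P\le a+\eta$. Hence $z_b\le a+2\eta<1$ for all $b\le K$. By part (b), band $K+1$ leads and $Q_{K+1}\ge a(1-\eta)$. Thus $\|\theta_r^*\|^2/L=\varrho+o(1)$, and (4) gives $Q_1(\theta_r^*)=o(1)$. By part (c), the forgetting level of $\theta_r^*$ on $\mathcal D_f^1$ is $1+o(1)$.

This proves all the assertions about the minimizers. Put $F_0(s)=(1-s)^{2/L}+(as)^{2/L}$. Since $F_0(0)=1$, we have, uniformly in $u\in[0,1]$,
$$\max_{s\le u}F(s)=(1+o(1))\,L\max_{s\le u}F_0(s).\tag{13}$$

We may assume $8\delta^{2/L}<1$, as the bounds are otherwise vacuous. We may also assume that every iterate satisfies $\|\theta_t\|^2\le3L$, because $F_{\max}\le2\|\theta^*\|^2\le3L$ for small $\eta$.

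**A change of leader costs the full peak.** Suppose that band $b\le K$ leads at an iterate $\theta$ but not at the next iterate $\theta'$. By Lemma 1(b), $Q_b(\theta)\ge1-2\delta-\eta$. The step has length at most $\delta\sqrt{3L}$, so (5) gives
$$Q_b(\theta')\ge1-\omega,\qquad \omega:=\eta+(2+L3^{L/2})\delta.$$
Some $b'\ne b$ attains the largest score at $\theta'$. By Lemma 1(b) and $\alpha_{b'}\ge a$, we have $Q_{b'}(\theta')\ge a(1-\omega)$. Inequality (4) now gives
$$\|\theta'\|^2/L\ge(1-\omega)_+^{2/L}(1+a^p)^{q/L}.$$
As in (3), $(1+a^p)^{q/L}=\max_{s\le1}F_0(s)$. The function $t\mapsto t^{2/L}$ is subadditive, and $(2+L3^{L/2})^{2/L}\le3(L+1)^{2/L}<8$ for $L\ge3$. Therefore
$$\|\theta'\|^2/L\ge\big(1-\eta^{2/L}-8\delta^{2/L}\big)\max_{s\le1}F_0(s).\tag{14}$$
Together with (13), this proves Theorem 4.2 for small $\eta$. It also proves Theorem 4.1(ii) whenever band $1$ loses the lead.

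**Forgetting without a change of leader.** It remains to treat the case where band $1$ leads at $\theta_T$. Let $z=z_1$ and $z'=\max_{b>1}z_b$ at this iterate. Since $z'\le z$, the left side of Lemma 1(d) is nondecreasing in the forgetting level. The inequality therefore remains true when $u(\theta_T)$ is replaced by any smaller number.

Fix $s\in[0,u]$. If $s\ge2\delta$, use that inequality at $s-\delta$ and set $(\nu,\nu')=(1-s,\,s-2\delta)$. If $s<2\delta$, use Lemma 1(b) and set $(\nu,\nu')=(1-2\delta,\,0)$. In both cases $\nu,\nu'\ge0$, and
$$\frac\nu z+\frac{\nu'}{z'}\le1,\qquad\nu^{2/L}+(a\nu')^{2/L}\ge F_0(s)-(2\delta)^{2/L}.$$
Hölder's inequality with exponents $L/2$ and $L/q$ gives
$$\nu^{2/L}+(a\nu')^{2/L}\le\Big(\frac\nu z+\frac{\nu'}{z'}\Big)^{2/L}\big(z^p+(az')^p\big)^{q/L}\le\big(z^p+(az')^p\big)^{q/L}.$$
The last expression is the $\ell_{L/q}$ norm of the vector $(z^{2/L},(az')^{2/L})$. We have $z=Q_1+\eta$ and $az'\le Q_{b'}+\eta$ for some $b'>1$. Subadditivity, the triangle inequality, and (4) bound this norm by $\|\theta_T\|^2/L+2\eta^{2/L}$. Hence
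$$\|\theta_T\|^2/L\ge F_0(s)-2\delta^{2/L}-2\eta^{2/L}.$$
Maximize over $s\le u$. Since that maximum of $F_0$ is at least $1$, equation (13) proves Theorem 4.1(ii) for small $\eta$. ∎

### C.5 Proof of Proposition 1

Use the retain set of Appendix C.3 with $K=1$, with $a$ close enough to $1$ that $2^{-p}+a^p>1$, and with $\eta$ small. Fix $o\in\mathcal O$ and let $\mathcal D_f=\{(o+2e_1,1)\}$. This is a subset of $\mathcal D_f^1$, so Lemma 1(a) gives $P(\theta^*)\le(\|\theta^*\|^2/L)^{L/2}\le1+\eta$.

Since $k_1=1$, the function $f(\theta,\cdot)$ is $Q_1(\theta)$-Lipschitz. The labels at $o$ and $o+2e_1$ therefore force $Q_1(\theta^*)\ge1/2$. If $z_2(\theta^*)\ge1$, then (4) would give $2^{-p}+a^p(1-\eta)^p\le(1+\eta)^p$, which is false for small $\eta$. By Lemma 1(b), band $1$ leads at $\theta^*$ and $Q_1(\theta^*)\ge1-\eta$. In particular, $\|\theta^*\|^2/L=1+o(1)$.

Band $2$ leads at every $\theta_r^*$. So either some iterate has squared norm above $3L$, or (14) applies. Finally, $\max_{s\le1}F_0(s)\to2^{1-2/L}$ as $a\to1$. Choosing $a$ close to $1$ and then $\eta$ small proves the claim. ∎

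### C.6 Proof of Corollary 1

Since $2/L<1$, the number
$$B=\max_{0\le s\le u_0}\big[(1-s)^{2/L}+(\varrho/4)s^{2/L}\big]$$
exceeds $1$. Choose $0<\varepsilon\le\min\{\varrho/4,u_0\}$ and $\delta>0$ with $(1-\varepsilon-8\delta^{2/L})B>1$. Apply Theorem 4.1 with ratio $\varrho/2$. Its part (i) gives the claims about $\theta_r^*$. By its part (ii), any $\delta$-local trajectory that reaches level $u_0$ has an iterate of norm greater than $\|\theta^*\|$. This proves (i).

Along a path as in (ii), we have $\mathcal J(\theta;\mathcal D_r)+\lambda\|\theta\|^2\le\lambda\|\theta^*\|^2$. Hence $\|\theta\|\le\|\theta^*\|$, and every retain error is at most $\sqrt{\lambda|\mathcal D_r|}\,\|\theta^*\|$. Since $\|\theta^*\|^2\le3L$, this is at most $\delta$ for $\lambda\le\lambda_0:=\delta^2/(3L|\mathcal D_r|)$. A sufficiently fine subdivision of the path is then a $\delta$-local trajectory, and (i) applies. ∎
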